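# Convex-valued random set mappings for which chance-constrained programs are convex and stable

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 90C15, 90C31, 52A40.

*Key words and phrases.* chance constraints, $r$-concave measures, localization, stability, random coefficients.

**Abstract**

We characterize the multifunctions $H$ with closed convex values for which the constraint $\mu(H(x))\ge p$ is convex for all levels $p$ and all $r$-concave distributions $\mu$ with a density ($r\le0$). A convex graph is not necessary. Convexity at all levels for all normal distributions implies the same for all log-concave densities, and a system of constraints has the property as soon as all its pairs have it. We obtain new convex models with random coefficients. For $-1\le r\le0$, we give an explicit necessary and sufficient condition for affine systems $u_i(\xi)\le x_iv_i(\xi)$ with $v_i>0$ and nonconstant ratios $u_i/v_i$. For continuous $H$, we also determine when Slater's condition guarantees stability on compact convex sets.

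## 1 Introduction

Consider the chance-constrained program

$$(P)\qquad \min\{g(x)\mid x\in X,\ \mu(H(x))\ge p\},$$

with objective $g$, deterministic constraint set $X\subseteq\mathbb R^m$, random set mapping $H:\mathbb R^m\rightrightarrows\mathbb R^s$, probability measure $\mu$ and level $p\in(0,1)$. If $\mu$ is $r$-concave and $H$ has a convex graph, the probabilistic constraint defines a convex set by the theorems of Prékopa and Borell [3], [12]. Much of the stability theory of $(P)$ rests on this fact [6], [14].

Henrion [5] treats $H$ itself as a variable datum, and shows by examples that stability can be lost when convexity of the graph is dropped. This raises the question studied here: *what exactly must be required of $H$ for $(P)$ to be convex, or to be stable under Slater's condition, whichever $r$-concave density is chosen?*

Let $H$ have closed convex values and let $r\le0$. We call $H$ *$r$-admissible* if the constraint is convex for all levels and all $r$-concave measures with a density. Proposition 1 reduces this property to a one-parameter family of measures on each segment. From this we derive the following results.

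- Normal distributions, taken at all levels, are a complete test class for $0$-admissibility (Theorem 3). A finite system is admissible if all its pairs are (Theorem 4).
- Admissibility for all $r<0$, the range used in [5], is equivalent to a convexity property of the chords of $H$ (Theorem 5).
- If $H$ is continuous with strictly convex values, convexity for all $r$-concave densities at a single level implies it at every level (Theorem 7).
- Let the $u_i$ be convex and the $v_i$ concave and positive. Suppose that all $v_i$ coincide, or that all $u_i$ coincide and are positive. Then $1/\mathbb P(u_i(\xi)\le x_iv_i(\xi),\ i=1,\dots,m)$ is convex in $x>0$ for every $(-1)$-concave distribution with a density, and hence for every log-concave density (Theorem 8).
- For affine $u_i,v_i$ with $v_i>0$ and nonconstant ratios, we determine all such systems that are admissible. The answer is the same for all $r\in[-1,0]$ (Theorem 9) and changes for $r<-1$ (Example 4).
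- For continuous $H$, Slater's condition guarantees stability on compact convex sets exactly if $H$ is admissible and satisfies one further geometric condition (Theorem 11).

Earlier convexity results without a convex graph restrict the distribution and usually require $p$ to exceed a threshold [7], [8], [9], [11]. A necessary condition for independent normal rows is derived in [13]. The closest converse of Prékopa's theorem is due to Xu and Yang [15]. They require log-concave marginals for all nonnegative convex weights depending on *both* $x$ and the random variable, and they conclude joint convexity. In $(P)$ the measure does not depend on $x$ and only level sets matter, so the resulting class is larger. Proposition 6 is the counterpart of their theorem in our setting.

Our main tool is the localization theorem of Lovász and Simonovits [10] and Fradelizi and Guédon [4], of which Proposition 1 is a direct application. The compatibility of $(-1)$-concavity with central projection is known in convex geometry (cf. [1]). It accounts for the case of a common *affine* $v_i$ in Theorem 8, for which we claim no novelty.

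## 2 Notation and basic assumptions

### 2.1 Measures and multifunctions

Throughout, $-\infty<r\le0$ and $D\subseteq\mathbb R^m$ is open and convex. All multifunctions are defined on $D$ and have **closed convex values**, possibly empty. Convergence of sets is meant in the sense of Painlevé–Kuratowski. We write $x^t=(1-t)x^0+tx^1$.

We call $H$ *solid* if each nonempty value has interior points, and *continuous* if $x_n\to x$ in $D$ implies $H(x_n)\to H(x)$. For continuous $H$, the set
$$O:=\{(x,z)\mid z\in\operatorname{int}H(x)\}$$
is open, as one sees by surrounding $z$ with a simplex in $H(x)$.

Let $\mathcal P_r$ be the set of $r$-concave probability measures on $\mathbb R^s$ that have a density. By [3], these densities are
$$V^{1/r-s}\quad(r<0,\ V>0),\qquad e^{-V}\quad(r=0),$$
where $V$ is convex and may take the value $+\infty$. The class $\mathcal P_r$ grows as $r$ decreases, and it is closed under conditioning on convex sets of positive measure.

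Thus $H$ is *$r$-admissible* if $x\mapsto\mu(H(x))$ is quasi-concave on $D$ for every $\mu\in\mathcal P_r$. If $H$ is solid and $0$-admissible, then
$$\{x\in D\mid H(x)\cap W\ne\emptyset\}\ \text{ is convex for every open convex }W.\tag{1}$$
For bounded $W$ this follows by using the uniform distribution on $W$. The general case follows by exhaustion.

### 2.2 Needles and chords

A *segment* $\sigma\subset\mathbb R^s$ is always compact and of positive length. We identify it with $[0,1]$ and its line with $\mathbb R$. The *chord* of a closed convex set $A$ is $A\cap\sigma$. An *$r$-needle* is a probability measure on a segment whose density is proportional to
$$(1-\tau+c\tau)^{1/r-1}\quad(r<0),\qquad c^{\tau}\quad(r=0),\tag{2}$$
for some $c>0$. Conditioning an $r$-needle on a subsegment gives an $r$-needle. If $\sigma$ meets $\operatorname{int}A$, then $\nu(\operatorname{int}A)=\nu(A)$ for every needle $\nu$ on $\sigma$.

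Every $r$-needle is a weak limit of members of $\mathcal P_r$. To see this, take coordinates $(\tau,y)\in\mathbb R\times\mathbb R^{s-1}$ and put $V=1-\tau+c\tau$. For $r<0$, normalize $V^{1/r-s}$ on $\{0\le\tau\le1,\ \|y\|\le\varepsilon V\}$. For $r=0$, normalize $c^\tau$ on $\{0\le\tau\le1,\ \|y\|\le\varepsilon\}$. Then let $\varepsilon\to0$.

A *triple* of $H$ is $(A,C,B)=(H(x^0),H(x^t),H(x^1))$ with $x^0,x^1\in D$ and $0<t<1$. A probability measure $\nu$ *separates* the triple if
$$\nu(C)<\min\{\nu(\operatorname{int}A),\nu(\operatorname{int}B)\}.$$
It separates the triple *at level $p$* if $p$ lies strictly between the two sides. By the portmanteau theorem, both properties persist under small weak perturbations of $\nu$. Boundaries of convex sets are Lebesgue null, so $H$ is $r$-admissible if and only if no member of $\mathcal P_r$ separates a triple.

## 3 Convexity of the Constraint Set

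We start with two preparatory results.

**Proposition 1** *Let $A,B,C$ be closed and convex and let $\alpha,\beta>0$. The inequalities*
$$\nu(\operatorname{int}A)>\alpha\,\nu(C),\qquad \nu(\operatorname{int}B)>\beta\,\nu(C)\tag{3}$$
*hold for some $\nu\in\mathcal P_r$ if and only if they hold for some $r$-needle. The needle can be chosen in $\operatorname{conv}(\operatorname{int}A\cup\operatorname{int}B)$. In particular, $H$ is $r$-admissible if and only if no $r$-needle separates a triple of $H$.*

**Proof.** If a needle satisfies (3), so do its sufficiently close approximations in $\mathcal P_r$. Conversely, let $\nu\in\mathcal P_r$ satisfy (3). The inequalities survive conditioning on $\operatorname{conv}(\operatorname{int}A\cup\operatorname{int}B)$, and then on a large compact convex subset of this set. Apply Theorem 12 of the appendix to the lower semicontinuous functions $1_{\operatorname{int}A}-\alpha1_C$ and $1_{\operatorname{int}B}-\beta1_C$. It yields a needle or a point mass satisfying (3). In the latter case both functions are positive near the point, and a short uniform needle will do. ■

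**Lemma 2** *Let a segment meet $\operatorname{int}A$ and $\operatorname{int}B$, and suppose that neither of the chords $[a_0,b_0]$ of $A$ and $[a_1,b_1]$ of $B$ is contained in $C$. Then, for a suitable orientation, one of the following holds:*

*(I) There is $b\in[0,1)$ with $C\cap\mathbb R\subseteq(-\infty,b]$ and $b_0,b_1>b$.*

*(II) $C\cap\mathbb R=[a,b]$ with $a_0<a\le a_1$ and $b_0\le b<b_1$.*

*If, in addition, an $r$-needle $\nu$ on the segment separates $(A,C,B)$ and $0<p<\nu(C)$, then some $r$-needle separates $(A,C,B)$ at level $p$.*

**Proof.** If $C$ misses the segment, (I) holds with $b=0$. Otherwise let $[a,b]$ be the chord of $C$. The other two chords protrude from it on a common side, which gives (I), or only on opposite sides, which gives (II).

For the last assertion, we deform $\nu$ continuously through separating $r$-needles so that the mass of $C$ tends to zero.

In case (I), condition $\nu$ on $[\tau,1]$ and let $\tau$ increase to the right endpoint $b$ of the chord of $C$. If $a_0\le a$, the remaining chord of $A$ properly contains that of $C$. If $a_0>a$, the part removed from $A$ is contained in the part removed from $C$. Either way $A$ keeps more mass than $C$, and the same holds for $B$.

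In case (II), enlarge the segment within the maximal interval on which (2) is positive and finite. The integral of (2) over this interval is infinite, while the unnormalized mass of $C$ does not change.

In both cases, shortly after the last time at which $C$ has mass $p$, the needle separates at level $p$. ■

Note that the segment of a separating needle always satisfies the hypothesis of the lemma.

### 3.1 Normal distributions and pairs of constraints

**Theorem 3** *Assume that $\{x\in D\mid\mu(H(x))\ge p\}$ is convex for every nondegenerate normal distribution $\mu$ and every $p\in(0,1)$. Then the same is true for every log-concave distribution with a density.*

**Proof.** Otherwise a $0$-needle separates a triple $(A,C,B)$. We first find a separating normal distribution on its line.

In case (I) of Lemma 2, take the weight $e^{t\tau-\tau^2}$ and let $t\to\infty$. The weight of $C$ is $O(e^{tb})$. The weights of $\operatorname{int}A$ and $\operatorname{int}B$ are at least a positive constant times $e^{tb'}$, for some $b'>b$.

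In case (II), take the weight $c^\tau e^{-\varepsilon\tau^2}$, where $c$ is the parameter of the needle. Since $C\cap\mathbb R\subset[0,1]$, the corresponding distribution separates for small $\varepsilon$.

Convolution with $N(0,\delta I)$ for small $\delta>0$ now gives a nondegenerate separating normal distribution, a contradiction. ■

**Theorem 4** *Let $H=H_1\cap\dots\cap H_k$ with $k\ge2$. If $H_i\cap H_j$ is $r$-admissible for all $i\ne j$, then $H$ is $r$-admissible.*

**Proof.** Suppose that an $r$-needle on $\sigma$ separates $(H(x^0),H(x^t),H(x^1))$. An intersection of finitely many compact intervals equals the intersection of two of them. Hence
$$\sigma\cap H(x^t)=\sigma\cap H_i(x^t)\cap H_j(x^t)$$
for some $i\neq j$. Since $H\subseteq H_i\cap H_j$ at $x^0$ and $x^1$, the same needle separates a triple of $H_i\cap H_j$. This contradicts Proposition 1. ■

Admissibility of the single $H_i$ does not suffice, see Example 3.

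### 3.2 Relation to convexity of the graph

For the class $\bigcup_{r<0}\mathcal P_r$, the criterion can be stated without any measure. Compared with convexity of the graph, only collinear points are involved, and the weight of the convex combination may depend on the segment.

**Theorem 5** *$H$ is $r$-admissible for all $r<0$ if and only if the following holds. For every triple $(A,C,B)$ and every segment $\sigma$ meeting $\operatorname{int}A$ and $\operatorname{int}B$, there is $\lambda\in[0,1]$ with*
$$(1-\lambda)(A\cap\sigma)+\lambda(B\cap\sigma)\subseteq C.\tag{4}$$

**Proof.** An $r$-needle is $r$-concave, so it cannot separate a triple satisfying (4). This proves sufficiency.

Conversely, denote the left side of (4) by $I_\lambda$, and suppose that $I_\lambda\not\subseteq C$ for all $\lambda$. Then Lemma 2 applies. In case (I), every needle on $[b,1]$ separates. In case (II), put
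$$\lambda_1=\frac{a-a_0}{a_1-a_0}\in(0,1],\qquad\lambda_2=\frac{b-b_0}{b_1-b_0}\in[0,1).$$
The inclusion $I_\lambda\subseteq[a,b]$ means $\lambda_1\le\lambda\le\lambda_2$, so $\lambda_2<\lambda_1$. For $\lambda\in(\lambda_2,\lambda_1)$, the interval $[a,b]$ lies in the interior of $I_\lambda$.

Consider the increasing affine map from $I_0$ onto $I_1$. If it is a translation, all $I_\lambda$ have equal length, and the uniform needle separates. Otherwise it is a homothety with some centre $o$. Both endpoints of $I_0$ move to the right, so $o\notin I_0$. All $I_\lambda$ are positive homothets of $I_0$ with centre $o$. They therefore lie on one side of $o$ and have equal mass under $d\tau/|\tau-o|$, while $[a,b]$ has smaller mass. Consequently, the needle with density proportional to $|\tau-o|^{1/r-1}$ on $[a_0,b_1]$ separates when $r$ is sufficiently negative. ■

**Example 1** Let $H(x)=\{z\mid z\le h(x)\}$ with $h:D\to\mathbb R^s$. For each $r$, this mapping is $r$-admissible if and only if $\langle y,h(\cdot)\rangle$ is quasi-concave for all $y\ge0$. Necessity is (1) for open halfspaces. Conversely, the separation theorem gives $h(x^t)\in[h(x^0),h(x^1)]+\mathbb R^s_+$, which implies (4).

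Convexity of the graph becomes necessary once a further constraint with its own random variable and its own decision variable is added.

**Proposition 6** *Let $H$ be solid. Then $\tilde H(y,x):=(-\infty,y]\times H(x)$ is $0$-admissible on $\mathbb R\times D$ if and only if $H$ has a convex graph.*

**Proof.** Sufficiency is Prékopa's theorem. For necessity, let $z^0\in H(x^0)$, $z^1\in H(x^1)$ and $t\in(0,1)$. For either sign, the segment from $(0,z^0)$ to $(\pm1,z^1)$ meets $\tilde H(0,x^0)$ and $\tilde H(\pm1,x^1)$. Applying (1) to its $\varepsilon$-neighbourhoods shows that it also meets $\tilde H(\pm t,x^t)$. Hence $z^\tau\in H(x^t)$ for some $\tau\le t$ and for some $\tau\ge t$. By convexity of the values, $z^t\in H(x^t)$. ■

### 3.3 The probability level

For particular distributions, constraints often become convex above some level. The next theorem shows that, for continuous mappings with strictly convex values, nothing is gained from a threshold that must serve all of $\mathcal P_r$.

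**Theorem 7** *Assume that*

*1. $H$ is continuous, and each value has interior points and contains no segment in its boundary.*

*2. For one fixed $p\in(0,1)$, the set $\{x\in D\mid\mu(H(x))\ge p\}$ is convex for all $\mu\in\mathcal P_r$.*

*Then $H$ is $r$-admissible.*

**Proof.** By assumption 2 and weak approximation, no $r$-needle separates a triple at level $p$. Lemma 2 then gives
$$\nu(C)\le p\quad\text{whenever an $r$-needle $\nu$ separates a triple }(A,C,B).\tag{5}$$
Let $x^0,x^1\in D$ be arbitrary and put $H_t=H(x^t)$.

*Step 1. If $\sigma$ meets $\operatorname{int}H_t$ for all $t\in[0,1]$, then $\nu(H_t)\ge\min\{\nu(H_0),\nu(H_1)\}$ for all $t$ and all $r$-needles $\nu$ on $\sigma$.*

The chords $I_t=\sigma\cap H_t$ have positive length and depend continuously on $t$. Let $\nu_c$ be the needle with parameter $c$. The set of $c$ for which the claim fails is open. Suppose that it is nonempty.

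Two different subsegments have equal $\nu_c$-mass for at most one $c$. Indeed, if they are nested, their masses always differ. Otherwise their two set differences are disjoint intervals, and the ratio of the masses of these intervals is strictly monotone in $c$.

We can therefore choose a violating $c$ such that, for rational $t,t'$, equality of $\nu_c(I_t)$ and $\nu_c(I_{t'})$ implies $I_t=I_{t'}$. Let $[t',t'']\subset(0,1)$ be a connected component of the set of minimizers of $t\mapsto\nu_c(I_t)$. By the choice of $c$ and continuity, $I_t$ is constant on $[t',t'']$.

There are non-minimizers $t_-<t'$ and $t_+>t''$ arbitrarily close to $t'$ and $t''$. The needle $\nu_c$ separates $(H_{t_-},H_{t'},H_{t_+})$, and the three chords are arbitrarily close to each other. Condition $\nu_c$ on their convex hull. The result is a separating needle that gives $H_{t'}$ a mass arbitrarily close to one. This contradicts (5).

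*Step 2. A segment $\sigma$ meeting $\operatorname{int}H_0$ and $\operatorname{int}H_1$ meets $\operatorname{int}H_t$ for all $t\in[0,1]$.*

Choose distinct points $z\in\sigma\cap\operatorname{int}H_0$ and $w_1\in\sigma\cap\operatorname{int}H_1$. Since $O$ is open with nonempty convex fibres, a partition of unity gives a continuous selection $w_t\in\operatorname{int}H_t$ ending at $w_1$. If $s\ge2$, approximate it by a polygonal selection avoiding $z$ and put $\sigma_t=[z,w_t]$. If $s=1$, put $\sigma_t=\operatorname{conv}(\sigma\cup\{w_t\})$. In both cases $\sigma_t$ is a continuous family of segments meeting $\operatorname{int}H_0$ and $\operatorname{int}H_t$, and $\sigma_1\subseteq\sigma$. Let
$$T=\{t\in[0,1]\mid \sigma_t\text{ meets }\operatorname{int}H_{t'}\text{ for all }t'\in[0,t]\}.$$
This set contains $0$. It is open in $[0,1]$ by compactness and openness of $O$.

To see that $T$ is closed, let $T\ni t_n\to t$ and $t'<t$. For large $n$, Step 1 applies to the endpoints $x^0,x^{t_n}$ and the uniform needle on $\sigma_{t_n}$. It gives the inequality of lengths
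$$|\sigma_{t_n}\cap H_{t'}|\ge\min\{|\sigma_{t_n}\cap H_0|,\ |\sigma_{t_n}\cap H_{t_n}|\}.$$
The right side is bounded away from zero because $O$ is open. Thus $\sigma_t\cap H_{t'}$ has positive length, and by assumption 1 it meets $\operatorname{int}H_{t'}$. Hence $T=[0,1]$, which proves Step 2.

By the two steps, no $r$-needle separates a triple, and Proposition 1 applies. ■

### 3.4 Random coefficients

Let $\Omega\subseteq\mathbb R^s$ be nonempty, open and convex. For $i=1,\dots,m$, let $u_i:\Omega\to\mathbb R$ be convex and $v_i:\Omega\to(0,\infty)$ concave. Put $\psi_i=u_i/v_i$ and
$$H(x)=\operatorname{cl}\{z\in\Omega\mid u_i(z)\le x_iv_i(z),\ i=1,\dots,m\}.\tag{6}$$
One may think of $x_i$ as a capacity, $v_i$ as its random yield and $u_i$ as a random demand. We take $D=\mathbb R^m$ if all $v_i$ are affine, and $D=(0,\infty)^m$ otherwise. The values of $H$ are then convex, but its graph in general is not. The closure adds no points of $\Omega$.

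**Theorem 8** *Assume that for all $i,j$ and all $z,w\in\Omega$,*
$$\psi_i(z)<\psi_i(w),\quad\psi_j(z)>\psi_j(w)\quad\Longrightarrow\quad\frac{v_j(z)}{v_i(z)}\le\frac{v_j(w)}{v_i(w)}.\tag{7}$$
*Then $x\mapsto1/\mu(H(x))\in[1,\infty]$ is convex on $D$ for every $\mu\in\mathcal P_{-1}$. In particular, $H$ is $r$-admissible for $-1\le r\le0$.*

**Proof.** *Step 1: reduction to lengths.* Suppose that $\mu(H(x^0))$ and $\mu(H(x^1))$ are positive and
$$\mu(H(x^t))<M:=\left[\frac{1-t}{\mu(H(x^0))}+\frac t{\mu(H(x^1))}\right]^{-1}.$$
Apply Proposition 1 with $\alpha=\mu(H(x^0))/M$ and $\beta=\mu(H(x^1))/M$. Since $(1-t)/\alpha+t/\beta=1$, we obtain a $(-1)$-needle $\nu$ in $\Omega$ for which $1/\nu(H(\cdot))$ is not convex. It therefore suffices to treat such needles.

Let the needle have density $c/V^2$, where $V=1-\tau+c\tau$, on the segment $z(\tau)=(1-\tau)z+\tau w$. The substitution $y=c\tau/V$ turns it into Lebesgue measure on a compact interval $J$. Moreover,
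$$1/V=1-y+y/c,\qquad z(\tau)/V=(1-y)z+(y/c)w$$
are affine in $y$. By convexity of perspective functions, $u_i(z(\tau))/V$ is convex in $y$ and $v_i(z(\tau))/V$ is concave in $y$. The latter is affine if $v_i$ is. Denote these functions again by $u_i$ and $v_i$. The inequalities in (6) and condition (7) are unchanged.

It remains to show that $1/L$ is convex, where $L(x)$ is the length of
$$I(x)=\{y\in J\mid u_i(y)\le x_iv_i(y)\text{ for all }i\}.$$

*Step 2: if the inequalities defining $I(x)$ have a common strict solution in $J$, then $1/L$ has an affine minorant on $D$ that is exact at $x$.*

Rescale $y$ affinely so that $I(x)=[0,1]$. Let $x'\in D$ satisfy $L(x')>0$, and write $I(x')=[-d_2,1+d_1]$. Assume first that neither $0$ nor $1$ is an endpoint of $J$.

Some inequality $i$ is active at $1$. Choose affine functions $\bar u\le u_i$ and $\bar v\ge v_i$ that are exact at $1$. Then $\bar u-x_i\bar v\le u_i-x_iv_i$. The left side vanishes at $1$ and is negative at the strict solution, so it equals $\kappa(y-1)$ with $\kappa>0$. On $I(x')$ we have $\bar u\le x_i'\bar v$, that is,
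$$\kappa(y-1)\le(x_i'-x_i)\,\bar v(y).$$
Put $\rho_1=\bar v(0)/\bar v(1)\ge v_i(0)/v_i(1)$ and $Q_1=\bar v(1+d_1)/\bar v(1)=1+(1-\rho_1)d_1>0$. At $y=1+d_1$ we obtain
$$d_1/Q_1\le\delta_1(x'):=(x_i'-x_i)\,\bar v(1)/\kappa.$$
In the same way, an inequality $j$ active at $0$ gives a number $\rho_2\ge v_j(1)/v_j(0)$ and an affine function $\delta_2$ vanishing at $x$, such that
$$d_2/Q_2\le\delta_2(x'),\qquad Q_2=1+(1-\rho_2)d_2>0.$$
If one inequality is active at both ends, we choose $i=j$. Otherwise $\psi_i(0)<\psi_i(1)$ and $\psi_j(0)>\psi_j(1)$, so (7) applies. In either case,
$$\rho_1\rho_2\ge\frac{v_i(0)\,v_j(1)}{v_i(1)\,v_j(0)}\ge1.$$
Lemma 14 of the appendix now yields the required minorant:
$$1/L(x')\ge1-\delta_1(x')-\delta_2(x').$$
If $1$ is an endpoint of $J$, then $d_1\le0$. We replace $d_1$ by $0$, which can only increase the length, and take $\delta_1=0$ and $\rho_1$ as large as needed. The endpoint $0$ is treated likewise, and the same conclusion follows.

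*Step 3: conclusion.* Let $L(x^0),L(x^1)>0$ and $x=x^t$. Let $M$ now denote the weighted harmonic mean of these two lengths. Put $e=(1,\dots,1)$ and
$$\varepsilon_0=\min_J\max_i(\psi_i-x_i).$$
For $\varepsilon>\max\{\varepsilon_0,0\}$, Step 2 applies at $x+\varepsilon e$. Together with the monotonicity of $L$, it gives $L(x+\varepsilon e)\ge M$. The sets $I(x+\varepsilon e)$ are nested, so this inequality persists at $\varepsilon=\max\{\varepsilon_0,0\}$. If $\varepsilon_0\le0$, the proof is complete.

If $\varepsilon_0>0$, then $\max_i(\psi_i-x_i)=\varepsilon_0$ on an interval of positive length. One of the convex functions $u_i-(x_i+\varepsilon_0)v_i$ then has at least three zeros, and so it is nonnegative on $J$. Thus $\psi_i>x_i\ge\min\{x_i^0,x_i^1\}$ on $J$. This makes $I(x^0)$ or $I(x^1)$ empty, a contradiction. ■

**Example 2** Condition (7) holds in each of the following cases.

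(a) *Common yield.* Here $v_i=v$ for all $i$, and the conclusion of (7) is an equality. The function $v$ may be any positive concave function, for instance the bottleneck yield $\min_kz_k$ on $\Omega=(0,\infty)^s$.

(b) *Common demand.* Here $u_i=u>0$ for all $i$, and the yields are arbitrary positive concave functions. Then $v_j/v_i=\psi_i/\psi_j$, which gives (7).

For affine data, (7) is also necessary and can be made explicit.

**Theorem 9** *In (6), let all $u_i,v_i$ be affine and let no $\psi_i$ be constant. Fix $p\in(0,1)$. The following are equivalent:*

*1. $\{x\mid\mu(H(x))\ge p\}$ is convex whenever $\mu$ is the uniform distribution on a full-dimensional polytope in $\Omega$.*

*2. $1/\mu(H(\cdot))$ is convex for every $\mu\in\mathcal P_{-1}$.*

*3. For each pair $i,j$ there are $\alpha,\alpha'\ge0$ and $\beta,\beta'\in\mathbb R$ such that*
$$\alpha u_i+\beta v_i=\alpha'u_j+\beta'v_j>0\quad\text{on }\Omega.\tag{8}$$

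**Proof.** From (8) we get $v_j/v_i=(\alpha\psi_i+\beta)/(\alpha'\psi_j+\beta')$, with positive numerator and denominator. This gives (7), so 3 implies 2 by Theorem 8. Clearly 2 implies 1.

*Statement 1 implies (7).* Suppose that (7) fails for $i,j,z,w$. Along $[z,w]$ we then have $\psi_i'=c_i/v_i^2$ and $\psi_j'=-c_j/v_j^2$ with $c_i,c_j>0$, and $v_i/v_j$ has a positive derivative. For small $\eta\in(0,p/4)$ and $a$ near $1/2$, consider the curve
$$a\mapsto(x_i,x_j)=(\psi_i(a+\eta),\psi_j(a)).$$
Its slope $-(c_j/c_i)\,\big(v_i(a+\eta)/v_j(a)\big)^2$ is strictly decreasing, so it is the graph of a strictly concave function.

Fix the remaining coordinates of $x$ so large that their inequalities hold strictly on $[z,w]$. On the curve, the chord of $H(x)$ is $[a,a+\eta]$. The midpoint of two nearby points of the curve lies strictly below it, so its chord is shorter than $\eta$. If the two points are close enough, all three chords fit into a subsegment of length slightly less than $\eta/p$. The uniform needle on this subsegment separates at level $p$. So does the uniform distribution on a thin prism around it, contrary to 1.

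*Condition (7) implies 3.* Suppose first that $\nabla\psi_i$ and $\nabla\psi_j$ are linearly independent at some $\bar z\in\Omega$. Since they are rational functions, they are then independent on a dense subset of $\Omega$. At each point of independence, (7) and Farkas' lemma give
$$\nabla\log(v_j/v_i)\in\operatorname{cone}\{\nabla\psi_i,-\nabla\psi_j\}.\tag{9}$$
Neither (7) nor statement 3 is affected by scaling a pair $(u_i,v_i)$ by a positive factor, or by subtracting a multiple of $v_i$ from $u_i$. So we may assume that $u_i,u_j$ vanish at $\bar z$ and that $v_i,v_j$ equal one there. At $\bar z$, relation (9) reads $\nabla v_j-\nabla v_i=\alpha\nabla u_i-\alpha'\nabla u_j$ with $\alpha,\alpha'\ge0$. Hence
$$v:=v_i+\alpha u_i=v_j+\alpha'u_j$$
as affine functions. If $\alpha=0$, then $v>0$. If $\alpha>0$, we use that wherever $v\neq0$,
$$\nabla\log(v_j/v_i)=(\alpha v_i/v)\nabla\psi_i-(\alpha'v_j/v)\nabla\psi_j .$$
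By (9), $v>0$ on a dense subset of $\Omega$. Since $v$ is affine and $\Omega$ is open, $v>0$ on $\Omega$.

Suppose now that the gradients are parallel everywhere. They do not vanish, because the $\psi_i$ are nonconstant. Thus $\psi_j$ is constant on each level set $\Omega\cap\{u_i=cv_i\}$ of $\psi_i$. For each value $c$ of $\psi_i$, the function $u_i-cv_i$ is therefore a multiple of some $u_j-c'v_j$. It follows that the two pairs span the same plane, and we can write
$$v_j=\alpha u_i+\beta v_i,\qquad v_i=\alpha'u_j+\beta'v_j.$$
If $\alpha\ge0$ or $\alpha'\ge0$, the corresponding identity has the form (8). Otherwise,
$$v_j/v_i=\alpha\psi_i+\beta=1/(\alpha'\psi_j+\beta')$$
shows that both $v_j/v_i$ and $\psi_j$ strictly decrease when $\psi_i$ increases. This contradicts (7). ■

**Example 3** Let $\Omega=(0,\infty)^s$ and consider the system $z_k\le x_{kl}z_l$, where $(k,l)$ runs through the arcs of a directed graph without loops. By (8), this system is $0$-admissible if and only if any two arcs share a vertex.

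In particular, the reciprocal of
$$\mathbb P(\xi_1\le x_1\xi_2,\ \xi_2\le x_2\xi_3,\ \xi_3\le x_3\xi_1)$$
is convex for every positive random vector with a log-concave density, although no variable occurs in all three inequalities.

In contrast, each of the constraints $\xi_1\le x_1\xi_2$ and $\xi_3\le x_2\xi_4$ is admissible alone. At every level, their joint constraint is nonconvex for some uniform distribution.

The next example shows that the exponent $-1$ in Theorem 8 is sharp, both in the assumption and in the conclusion.

**Example 4** Let $\Omega=(0,\infty)$, $u_1=1$, $u_2=-1$ and $v_1=v_2=z$, so that (7) holds. For $r<-1$, put $\gamma=-1/r\in(0,1)$ and let $\mu\in\mathcal P_r$ have density $\gamma z^{-\gamma-1}$ on $[1,\infty)$. For $0<-x_2<x_1<1$,
$$\mu(H(x))=x_1^\gamma-|x_2|^\gamma.$$
The constraint reads $x_1\ge(p+|x_2|^\gamma)^{1/\gamma}$. Its right side is strictly concave, so the constraint set is nonconvex for every $p$.

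Now keep only the second inequality and take the uniform distribution on $(0,1)$. The probability is $1/|x_2|$ for $x_2<-1$. Its reciprocal is affine, so the probability is not $r'$-concave for any $r'>-1$.

The form (6) is less special than it may appear. Among linear inequalities with random coefficients, only those comparing a function of $z$ with a function of $x$ in this way can occur.

**Proposition 10** *Let $h(x,z)=\langle(1,x),G(1,z)\rangle$ with $G\in\mathbb R^{(m+1)\times(s+1)}$. Assume that*

*1. The graph of $H$ coincides with $\{h\ge0\}$ near a point $(\bar x,\bar z)\in D\times\mathbb R^s$ with $h(\bar x,\bar z)=0$ and $\nabla_zh(\bar x,\bar z)\ne0$.*

*2. For some $p\in(0,1)$, the set $\{x\in D\mid\mu(H(x))\ge p\}$ is convex for all uniform distributions $\mu$ on full-dimensional polytopes.*

*Then $\operatorname{rank}G\le2$. That is, $h\ge0$ has the form $a(x)u(z)\le b(x)v(z)$ with affine $a,b,u,v$.*

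**Proof.** We use the familiar example of a triangle cut by a rotating line. Write $h(\bar x+d,\cdot)=y_2+\ell_d$, where $y_2=h(\bar x,\cdot)$ and $\ell_d$ is linear in $d$. If $\operatorname{rank}G\ge3$, two of the affine functions $\ell_d$ are independent modulo $y_2$. A nontrivial combination $y_1=\ell_d$ of them vanishes at $\bar z$. Complete $y_1,y_2$ to affine coordinates centred at $\bar z$. Near $\bar z$, and for small $t$, the sets $H(\bar x\pm td)$ are given by $y_2\pm ty_1\ge0$.

Fix a small $t\in(0,1-\sqrt p)$ and put $q=p(1-t^2)$. For small $\varepsilon$, let $\mu$ be uniform on
$$\{y\mid\ |y_1|\le\varepsilon-y_2\le\varepsilon/\sqrt q,\ \ |y_k|\le\varepsilon\ (k\ge3)\}.$$
The triangle in the $(y_1,y_2)$-plane has area $\varepsilon^2/q$. The halfplane $y_2\ge0$ cuts off area $\varepsilon^2$, and each tilted halfplane cuts off area $\varepsilon^2/(1-t^2)$. Hence $\mu(H(\bar x\pm td))=p>q=\mu(H(\bar x))$, contrary to assumption 2. ■

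For $s\ge2$, the inequality $\langle x,z\rangle\le1$ has rank $s+1$ and is therefore not $0$-admissible. Yet it gives a convex constraint for all normal distributions when $p\ge1/2$ [8]. Thus the small levels cannot be omitted in Theorem 3.

## 4 Stability of Solutions and Optimal Values

As in [5], let $\Phi$, $\varphi$ and $\Psi$ denote the feasible set, optimal value and solution set of $(P)$, as functions of the data $(\mu,H,X,p)$. We call $(\mu,X,p)$ *regular* if $\mu\in\mathcal P_r$, $X\subset D$ is compact and convex, $p\in(0,1)$, and Slater's condition holds: $\mu(H(\hat x))>p$ for some $\hat x\in X$.

**Theorem 11** *Let $H$ be continuous. The following are equivalent:*

*1. For all regular $(\mu,X,p)$ and all linear $g$, the function $\varphi(\mu,H,X,\cdot)$ is continuous at $p$.*

*2. $H$ is $r$-admissible, and for every triple $(A,C,B)$ and every open convex $W$ meeting $\operatorname{int}A$,*
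$$A\cap W=C\cap W\quad\Longrightarrow\quad W\cap\operatorname{int}B\subseteq A.\tag{10}$$

*If these statements hold, then $(P)$ is stable under simultaneous perturbation of all constraint data, in the following sense. Let $(\mu,X,p)$ be regular and $g$ continuous, and assume that*

- *$\mu_n\to\mu$ weakly and $p_n\to p$;*
- *$X_n\to X$, where the $X_n$ are closed and lie in a common compact subset of $D$;*
- *$\operatorname{Gph}H_n\to\operatorname{Gph}H$ in $D\times\mathbb R^s$, where each $H_n$ equals $H$ or is solid and $0$-admissible.*

*Then the perturbed problems satisfy $\Phi_n\to\Phi$, $\varphi_n\to\varphi$ and $\operatorname{Limsup}_n\Psi_n\subseteq\Psi$.*

**Proof.** For $\mu\in\mathcal P_r$, the function $f=\mu\circ H$ is continuous by Lemma 13 of the appendix. We show that both statements are equivalent to the following property: for all $\mu\in\mathcal P_r$ and $x^0,x^1\in D$,
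$$0<f(x^0)<f(x^1)\quad\Longrightarrow\quad f(x^t)>f(x^0)\ \text{ for }0<t<1.\tag{11}$$

*Statement 1 implies (11).* Suppose that (11) fails at $t_1$. Let $p$ be the smaller of $\max_{t\le t_1}f(x^t)$ and $(f(x^0)+f(x^1))/2$. There is $t_0<t_1$ with $f(x^{t_0})=p$ and $f(x^t)\le p$ on $[t_0,t_1]$. The data with $X=[x^{t_0},x^1]$ are regular. Choose a linear $g$ that increases strictly along this segment. The optimal value is $g(x^{t_0})$ at level $p$ and at least $g(x^{t_1})$ at every higher level. This contradicts 1.

*Property (11) implies 2.* Suppose that $f(x^t)<\min\{f(x^0),f(x^1)\}$. Move $x^0$ towards $x^t$ until its value lies strictly between $f(x^t)$ and $f(x^1)$. This contradicts (11), so $H$ is admissible.

If (10) fails, take a closed ball $K\subset(W\cap\operatorname{int}B)\setminus A$. Move a point $z$ along a segment from the centre of $K$ into $W\cap\operatorname{int}A$, and put $K'=\operatorname{conv}(K\cup\{z\})$. The volume of $K'\cap A$ varies continuously from zero to a positive number. At some stage it lies in $(0,\operatorname{vol}K)$. The uniform distribution on $K'$ then satisfies $0<\mu(A)=\mu(C)<\mu(B)$, again contradicting (11).

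*Statement 2 implies (11).* Otherwise, by admissibility, there are a triple and a measure $\mu\in\mathcal P_r$ with $0<\mu(A)=\mu(C)<\mu(B)$. In the density of $\mu$, replace $V$ by $V+\varepsilon\,d(\cdot,A)$. Before normalization, the mass of $A$ is unchanged, and the mass of $B$ remains larger for small $\varepsilon$. If $\mu(C\setminus A)>0$, the mass of $C$ strictly decreases, which contradicts admissibility. Hence $A$ and $C$ agree up to a $\mu$-null set.

Let $W$ be the interior of the support of $\mu$. The convex sets $A\cap W$ and $C\cap W$ have interior points, are closed in $W$, and agree almost everywhere. They are therefore equal. Now (10) gives $\mu(B)\le\mu(A)$, a contradiction.

*Property (11) implies the final assertion, and hence 1.* We first show that
$$x_n\to x\in D\quad\Longrightarrow\quad H_n(x_n)\to H(x).$$
The simplex argument below is adapted from [5, Prop. 10]. The upper inclusion follows from graph convergence. For the lower inclusion, we may disregard the indices with $H_n=H$.

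Let $W$ be an open ball meeting $H(x)$. By continuity, there is a simplex in $D$ with $x$ in its interior such that $H(y^k)$ meets $W$ at every vertex $y^k$. Graph convergence gives points $y_n^k\to y^k$ such that $H_n(y_n^k)$ meets $W$. For large $n$, the point $x_n$ lies in their convex hull. By (1), $H_n(x_n)$ meets $W$, as required.

Lemma 13 now gives $\mu_n(H_n(x_n))\to f(x)$, and the same holds along subsequences. This shows $\operatorname{Limsup}_n\Phi_n\subseteq\Phi$. It also shows that every $x\in X$ with $f(x)>p$ belongs to $\operatorname{Liminf}_n\Phi_n$. By (11) with $x^1=\hat x$, such points are dense in $\Phi$. Hence $\Phi_n\to\Phi$. All these sets lie in one compact set and $g$ is continuous, so the assertions on $\varphi_n$ and $\Psi_n$ follow. ■

For the systems of Theorem 8 and $r\ge-1$, property (11) is immediate from convexity of $1/f$. The stability conclusion therefore holds for them on every open convex subset of $D$ on which $H$ is continuous. In general, (10) does not follow from admissibility:

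**Example 5** Let $m=s=1$ and $H(x)=(-\infty,\max\{x,0\}]$. This mapping is continuous and, being monotone, admissible for every $r$. Take $\mu=N(0,1)$, $X=[-1,1]$, $g(x)=x$ and $p=1/2$. These data are regular. The optimal value is $-1$ at level $p$, but it is positive at every higher level.

## 5 Appendix

The first result is the localization theorem of [4]. For the form with two strict inequalities, see [2], Theorem 3.1 and the proof of Theorem 1.2.

**Theorem 12 (Fradelizi, Guédon)** *Let $\mu$ be an $r$-concave probability measure on a compact convex set $K\subset\mathbb R^s$. Let $f_1,f_2$ be bounded and lower semicontinuous, with $\int f_1\,d\mu>0$ and $\int f_2\,d\mu>0$. Then both inequalities also hold for a point mass in $K$ or for an $r$-needle in $K$.*

The next fact is standard. For a fixed measure, compare [5, Lemma 9].

**Lemma 13** *Let $A_n\to A$ be closed convex sets, and let $\mu_n\to\mu$ weakly, where $\mu$ has a density. Then $\mu_n(A_n)\to\mu(A)$.*

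**Proof.** Let $z_n\to z$. If $z\notin A$, then eventually $z_n\notin A_n$. If $z\in\operatorname{int}A$, then eventually $z_n\in A_n$, as one sees by approximating the vertices of a simplex around $z$. The boundary of $A$ is $\mu$-null. Skorokhod's representation and dominated convergence complete the proof. ■

**Lemma 14** *Let $\rho_1,\rho_2>0$ with $\rho_1\rho_2\ge1$. Let $d_1,d_2\in\mathbb R$ be such that $Q_k=1+(1-\rho_k)d_k$ $(k=1,2)$ and $L=1+d_1+d_2$ are positive. Then*
$$\frac{d_1}{Q_1}+\frac{d_2}{Q_2}\ge1-\frac1L.$$

**Proof.** The difference of the two sides is
$$\frac{d_1(d_2+\rho_1d_1)}{Q_1L}+\frac{d_2(d_1+\rho_2d_2)}{Q_2L}.$$
This is nonnegative if $d_1,d_2\le0$. Otherwise we may assume $d_2>0$ by symmetry. Lowering $\rho_2$ to $1/\rho_1$ does not decrease $Q_2$, so it suffices to treat $\rho_2=1/\rho_1$. In that case $\rho_1d_1Q_2+d_2Q_1=d_2+\rho_1d_1$, and the difference equals
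$$\frac{(d_2+\rho_1d_1)^2}{\rho_1Q_1Q_2L}\ge0.\qquad\blacksquare$$
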